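# A Short Convergence Proof for the Douglas–Rachford Splitting Method with Linearization for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Dong, Tang and Rassias showed that the Douglas–Rachford splitting method with linearization, with constant or safeguarded adaptive parameters, converges weakly to a solution of a consistent split feasibility problem in real Hilbert spaces. We give a short proof based on the projection theorem alone. One estimate covers both parameter choices, because it needs only that two step sizes stay bounded away from zero and that their sum stays below a constant less than two. The limit is constructed without weak compactness, the demiclosedness principle or an appeal to Opial's lemma. The same proof covers the relaxed method when subgradients exist everywhere and are bounded on bounded sets.

**Keywords:** split feasibility problem; Douglas–Rachford splitting method with linearization; weak convergence; Fejér monotonicity

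**MSC:** 47H09; 47J25; 90C25

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1}$$

We suppose throughout that $\Gamma\neq\varnothing$.

The best known method for the SFP is Byrne's CQ algorithm [2]. López et al. [3] freed it from the knowledge of $\|A\|$ by using multiples of the step size

$$\eta_k=\frac{\|(I-P_Q)Ax^k\|^2}{\|A^*(I-P_Q)Ax^k\|^2}.$$

Tang et al. [4] studied the simultaneous scheme

$$x^{k+1}=x^k-\mu_k(I-P_C)x^k-\sigma_k\eta_kA^*(I-P_Q)Ax^k \tag{2}$$

with $\mu_k,\sigma_k\in(0,1)$. By linearizing the Douglas–Rachford method, Hu et al. [5] arrived at (2) with the parameters

$$\mu_k=\beta_k\theta,\qquad \sigma_k=(1-\beta_k)\rho,\qquad \theta,\rho\in(0,2), \tag{3}$$

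where $\beta_k\in(0,1)$ is either constant or chosen by a safeguarded adaptive rule. Their main result ([5], Theorem 1) is the weak convergence of this method. Its proof derives three descent inequalities, one for the constant choice and two for the adaptive choice. It then uses demiclosedness, weak lower semicontinuity and Opial's lemma [6].

The shortest other route we know goes through the general theory of cutters. One shows that the extrapolated Landweber operator is a weakly regular cutter ([7], Section 5), applies the estimate for weighted relaxed projections (see [8] and [9], Proposition 3.8), and finishes with Opial's lemma. Both routes rest on weak sequential compactness.

In this article we reduce the proof to two short lemmas, which use only the projection theorem. The first produces the limit from the closed convex hulls of the tails of the sequence. The second is a descent estimate in which $\beta_k$, $\theta$ and $\rho$ do not appear, so the adaptive rule needs no analysis. The same two lemmas yield the convergence of the relaxed method ([5], Theorem 2).

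The simplification lies in this arrangement, and the individual devices are classical. Lemma 2 is the estimate of [8,9] written for two vectors, combined with the step size computation of [3,7]. Convex hulls of tails are familiar from nonlinear ergodic theory [10,11], and the convergence of projections onto nested sets is a textbook fact. The affine function in the proof of Theorem 1 comes from the usual proof of Opial's lemma; see [12] for that proof and its history.

Section 2 contains the lemma on tails, and Section 3 states the algorithms. Convergence is proved in Section 4. Section 5 gives two examples on the parameter conditions, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $S\subseteq\mathcal H$, the distance function $d_S$ is convex and continuous.

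The only result we cite is the projection theorem ([13], Theorem 3.16): each $x\in\mathcal H$ has a unique nearest point $P_Sx$ in $S$, and

$$\langle x-P_Sx,\ z-P_Sx\rangle\le 0,\qquad \forall z\in S. \tag{4}$$

An equivalent form of (4) is

$$\langle x-P_Sx,\ x-z\rangle\ge\|x-P_Sx\|^2,\qquad \forall z\in S. \tag{5}$$

**Definition 1.** *For a sequence $\{x^k\}_{k\in\mathbb N}$ in $\mathcal H$, let $K_n$ be the closed convex hull of $\{x^k:k\ge n\}$. The* core *of the sequence is $K=\bigcap_n K_n$.*

**Lemma 1.** *Let $\{x^k\}_{k\in\mathbb N}$ be a bounded sequence with core $K$.*

(i) *If $g:\mathcal H\to\mathbb R$ is convex and lower semicontinuous in norm, then $g\le\limsup_{k\to\infty} g(x^k)$ on $K$.*

(ii) *$K$ is nonempty, and if $K=\{z\}$, then $x^k\rightharpoonup z$.*

**Proof.** (i) The set $\{x: g(x)\le\sup_{k\ge n}g(x^k)\}$ is closed and convex, so it contains $K_n$. Let $n\to\infty$.

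(ii) Fix $y\in\mathcal H$ and put $p^n=P_{K_n}y$. For $m\ge n$ we have $p^m\in K_n$, so (4) gives

$$\|p^m-p^n\|^2\le\|y-p^m\|^2-\|y-p^n\|^2 .$$

The bounded sequence $\|y-p^n\|$ is therefore nondecreasing, hence convergent, and so $\{p^n\}$ is a Cauchy sequence. Its limit lies in every $K_n$, that is, in $K$.

If $K=\{z\}$, take $y=z+h$ with $h\in\mathcal H$ arbitrary. Then $p^n\to z$, and $\langle y-p^n,x^n-p^n\rangle\le0$ by (4). Since $\{x^n\}$ is bounded, $\limsup_{n\to\infty}\langle h,x^n-z\rangle\le0$. The same holds for $-h$, so $x^n\rightharpoonup z$. □

## 3. Douglas–Rachford Splitting Method with Linearization

We write the method and its relaxed version as one recursion. Given $x^k$ and closed convex sets $C_k\supseteq C$ and $Q_k\supseteq Q$, put

$$u^k=(I-P_{C_k})x^k,\qquad v^k=(I-P_{Q_k})Ax^k,\qquad w^k=\eta_kA^*v^k,$$

where $\eta_k=\|v^k\|^2/\|A^*v^k\|^2$ if $A^*v^k\neq0$, and $\eta_k=0$ otherwise. The next iterate is

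$$x^{k+1}=x^k-\mu_ku^k-\sigma_kw^k. \tag{6}$$

The parameters called $\alpha_k$ and $\lambda_k$ in [5] are $\mu_k$ and $\sigma_k\eta_k/\mu_k$.

**Algorithm 1** (Algorithm 2 of [5]). Choose $x^0\in\mathcal H_1$ and iterate (6) with $C_k=C$ and $Q_k=Q$.

The relaxed version, which follows Yang [14], applies when $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$. Here $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex, and their subdifferentials are nonempty at every point and bounded on bounded sets. In particular, $c$ and $q$ are suprema of continuous affine functions, hence lower semicontinuous.

**Algorithm 2** (Algorithm 3 of [5]). Choose $x^0\in\mathcal H_1$. At step $k$, pick $\xi^k\in\partial c(x^k)$ and $\zeta^k\in\partial q(Ax^k)$, and apply (6) with

$$C_k=\{x:c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{y:q(Ax^k)+\langle\zeta^k,y-Ax^k\rangle\le0\}.$$

These sets contain $C$ and $Q$ by the subgradient inequality.

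In [5], the algorithms stop if $A^*v^k=0$ and $x^{k+1}=x^k$. The recursion can then be continued with constant iterates, so we treat all sequences as infinite.

We assume only the following about the parameters: for some $\varepsilon>0$ and all $k$,

$$\mu_k\ge\varepsilon,\qquad \sigma_k\ge\varepsilon,\qquad \mu_k+\sigma_k\le2-\varepsilon. \tag{7}$$

**Remark 1.** Condition (7) includes both choices made in [5]. There, $\mu_k$ and $\sigma_k$ are given by (3), with one of the following rules:

- **Constant choice:** $\beta_k=\beta\in(0,1)$.
- **Adaptive choice:** $\beta_k=\max\{\underline\beta,\min\{\beta_k^*,\overline\beta\}\}$, where $0<\underline\beta\le\overline\beta<1$ and
$$\beta_k^*=\frac12+\frac{\theta(2-\theta)\|u^k\|^2-\rho(2-\rho)\|w^k\|^2}{2\|\theta u^k-\rho w^k\|^2}.$$
If the denominator vanishes, $\beta_k^*$ may be given any value.

In both cases $\beta_k\in[\underline\beta,\overline\beta]$, where we put $\underline\beta=\overline\beta=\beta$ for the constant choice. Moreover, $\mu_k+\sigma_k$ is a convex combination of $\theta$ and $\rho$. Thus (7) holds with

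$$\varepsilon=\min\{\underline\beta\theta,\ (1-\overline\beta)\rho,\ 2-\theta,\ 2-\rho\}.$$

## 4. Convergence Analysis

We begin with the descent estimate, which serves both algorithms.

**Lemma 2.** *Let $\{x^k\}_{k\in\mathbb N}$ satisfy (6) and (7). Then $\|x^k-z\|$ converges for every $z\in\Gamma$. Moreover, $u^k\to0$ and $v^k\to0$.*

**Proof.** Let $z\in\Gamma$. Since $z\in C_k$ and $Az\in Q_k$, (5) gives

$$\langle u^k,x^k-z\rangle\ge\|u^k\|^2,\qquad \langle A^*v^k,x^k-z\rangle\ge\|v^k\|^2 .$$

The second inequality shows that $A^*v^k=0$ only if $v^k=0$. Multiplied by $\eta_k$, it reads $\langle w^k,x^k-z\rangle\ge\|w^k\|^2$.

Put $s_k=\mu_k\|u^k\|^2+\sigma_k\|w^k\|^2$. The Cauchy–Schwarz inequality gives $\|\mu_ku^k+\sigma_kw^k\|^2\le(\mu_k+\sigma_k)s_k$. Expanding the square in (6), we obtain

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2s_k+(\mu_k+\sigma_k)s_k\le\|x^k-z\|^2-\varepsilon s_k. \tag{8}$$

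Hence $\|x^k-z\|$ converges and $s_k\to0$. By (7), $u^k\to0$ and $w^k\to0$. Finally,

$$\|v^k\|^2=\|w^k\|\,\|A^*v^k\|\le\|A\|\,\|w^k\|\,\|v^k\|,$$

so $v^k\to0$. □

**Remark 2.** Inequality (8) replaces Lemmas 5 and 6 of [5]. It also avoids a small defect there. The coefficient $\underline\beta-\overline\beta^{\,2}$ in ([5], (20)) can be negative, and in that case the monotonicity of $\|x^k-z\|$ does not follow from that inequality as printed.

**Theorem 1.** *Suppose that $\Gamma\ne\varnothing$ and that (7) holds, as it does for the constant and adaptive choices. Then the sequence generated by Algorithm 1 converges weakly to a point of $\Gamma$.*

**Proof.** By Lemma 2, $\{x^k\}$ is bounded, $d_C(x^k)=\|u^k\|\to0$ and $d_Q(Ax^k)=\|v^k\|\to0$. Lemma 1(i), applied to $d_C$ and $d_Q\circ A$, shows that the core $K$ is contained in $\Gamma$.

Let $y,z\in K$. The function $g(x)=\|x-y\|^2-\|x-z\|^2$ is continuous and affine, and $g(x^k)$ converges by Lemma 2. Lemma 1(i), applied to $g$ and $-g$, shows that $g$ is constant on $K$. Thus

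$$-\|y-z\|^2=g(y)=g(z)=\|y-z\|^2,$$

and $y=z$. By Lemma 1(ii), $K$ consists of exactly one point, and this point is the weak limit of $\{x^k\}$. □

**Theorem 2.** *Suppose that $\Gamma\ne\varnothing$, that (7) holds, and that $\partial c$ and $\partial q$ are nonempty at every point and bounded on bounded sets. Then the sequence generated by Algorithm 2 converges weakly to a point of $\Gamma$.*

**Proof.** By Lemma 2, $\{x^k\}$ is bounded, and hence so are $\{\xi^k\}$ and $\{\zeta^k\}$. The inclusions $x^k-u^k\in C_k$ and $Ax^k-v^k\in Q_k$ say that

$$c(x^k)\le\langle\xi^k,u^k\rangle,\qquad q(Ax^k)\le\langle\zeta^k,v^k\rangle,$$

and both right-hand sides tend to zero. Lemma 1(i), applied to $c$ and $q\circ A$, gives $K\subseteq\Gamma$. The second paragraph of the preceding proof now applies unchanged. □

**Remark 3.** Lemma 1 saves prerequisites rather than lines, and a reader who takes the standard facts on weak convergence for granted can skip it. By Lemma 2 and the weak lower semicontinuity of $d_C$ and $d_Q\circ A$ (or of $c$ and $q\circ A$), every weak cluster point lies in $\Gamma$. Opial's lemma ([13], Lemma 2.47) then finishes the proof. On that accounting, the whole argument is the single estimate (8).

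## 5. Examples

The statement of Theorem 1 in [5] does not repeat the parameter rules that its proof uses. The following examples show that such restrictions are needed. In both, $\mathcal H_1=\mathcal H_2=\mathbb R$, $A=I$, $x^0=1$ and $\Gamma=\{0\}$.

**Example 1.** Let $C=Q=\{0\}$, and let $\mu_k=\mu$ and $\sigma_k=\sigma$ be positive constants. Algorithm 1 gives $x^k=(1-\mu-\sigma)^k$, which diverges if $\mu+\sigma\ge2$. Together with Theorem 1, this shows that constant positive parameters give weak convergence for every consistent SFP and every starting point if and only if $\mu+\sigma<2$.

**Example 2.** Let $C=\{0\}$ and $Q=\mathbb R$, and use (3) with $\theta=\rho=1$ and $\beta_k=2^{-k-2}$. Then

$$x^k=\prod_{j<k}(1-\beta_j)\ge1-\sum_{j\ge0}\beta_j=\frac12 .$$

Thus the condition $\beta_k\in(0,1)$ alone does not ensure convergence to a solution.

## 6. Some Concluding Remarks

Both convergence theorems of [5] follow from the projection inequality, used once for the iteration and once for the convex hulls of its tails. The parameters enter only through (7). The adaptive formula may affect the speed of the method, but any other rule that keeps $\beta_k$ in a compact subinterval of $(0,1)$ gives weak convergence as well.
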